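\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\bbA}{\mathbb A}
\newcommand{\bbB}{\mathbb B}
\newcommand{\bbW}{\mathbb W}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\calH}{\mathcal H}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Horn}{\mathrm{And}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Clo}{Clo}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Counting rounds of consistency and Mal'tsev tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the algorithm which alternates local consistency checking of a fixed
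width with Mal'tsev tests. I show that for every finite template, either a
constant number of rounds decides the CSP (for a suitable width and test), or
at every width at least linearly many rounds are needed. The second case occurs
exactly when the template pp-constructs one of an explicit list of relatives of
Willard's counter-example to Feder, Kinne and Rafiey. The same condition
determines which finite CSPs are definable in infinitary counting logic with
boundedly nested quantifiers for finitely many finite templates with few
subpowers.
\end{abstract}

\maketitle

\section{The consistency-and-Mal'tsev algorithm}

In 2017, Feder, Kinne and Rafiey \cite{fkr} proposed a way to solve every
constraint satisfaction problem having a weak near unanimity (WNU)
polymorphism: enforce local consistency, delete values from the lists until the
instance is Mal'tsev, and finish with the algorithm of Bulatov and Dalmau
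\cite{bd}. Willard \cite{wil} refuted this, starting from a three-element
template. In his instances the safety of a deletion depends on the solvability
of a linear system, which local consistency cannot detect. He ended by asking
how an algorithm could know which list to reduce.

The obvious answer is to let the Mal'tsev solver decide, restore consistency,
and repeat. Zhuk \cite{zhuk-univ} has recently shown that a procedure of this
kind, run until nothing changes, solves every CSP with a WNU polymorphism,
thereby reproving the Dichotomy Theorem \cite{bul-DC,zhuk-DC}. But a
\emph{reduction} to the Mal'tsev case ought to consult the solver in a bounded
number of stages. In this note I determine the templates for which that is
possible.

Here is the algorithm. Fix a width $k$ and an idempotent algebra $\m M$, and let
$F(X)$ be the free algebra on $X$ in the variety generated by $\m M$. A map
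$X\to X'$ induces a homomorphism $F(X)\to F(X')$. Given a CSP instance, a
\emph{system} $L$ assigns to each set $S$ of at most $k$ variables a list $L(S)$
of assignments to $S$. It is \emph{consistent} if the lists are nonempty, the
members of $L(S)$ satisfy all constraints inside $S$, and $L(T)|_S=L(S)$
whenever $S\subseteq T$. A \emph{section of $L$ through} $s\in L(S)$ is a choice
of elements
\[
\sigma_T\in F(\{t\in L(T): t|_S=s\})\qquad (S\subseteq T,\ |T|\le k)
\]
such that $\sigma_{T'}|_T=\sigma_T$ whenever $T\subseteq T'$.
\begin{enumerate}
\item Let $L$ be the largest consistent system.
\item Delete, simultaneously, every $s$ through which $L$ has no section.
\item Let $L$ be the largest consistent system contained in what remains, and
return to step (2).
\end{enumerate}
The instance is rejected as soon as no consistent system exists. One pass
through steps (2) and (3) is a \emph{round}. Restrictions of a solution are never
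deleted, so rejection is always correct.

By a \emph{Mal'tsev algebra} I mean a set with one ternary operation satisfying
$m(x,y,y)=x=m(y,y,x)$. If $\m M$ is a finite Mal'tsev algebra, each test in step
(2) is a multi-sorted Mal'tsev instance with domains of bounded size, so a round
takes polynomial time. The test is the strongest of its kind: if the lists of
extensions of $s$ map homomorphically to an instance over algebras in the variety
of $\m M$, then evaluating a section solves that instance. For
$\m M=(\bbZ;x-y+z)$ we get a version of cohomological consistency \cite{oc}.

The lower bounds will also cover solvers for few subpowers. For $m\ge2$ put
\[
N_1=\{0,1\},\qquad N_2=\{0,2\},\qquad N_j=\{j\}\quad(3\le j\le m).
\]
A term $e(x_0,\dots,x_m)$ is an \emph{$m$-edge term} if, for each $j$, it returns
$x$ when $y$ is put in the positions $N_j$ and $x$ in the others. A finite
algebra has few subpowers iff it has an edge term \cite{bimmvw}. Up to the order
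of the variables, $2$-edge terms are Mal'tsev terms.

For a prime $p$, let $\bbW_p$ be the template with domain $\bbZ_p\cup\{\infty\}$,
unary relations $\bbZ_p$ and $\{\infty\}$, and ternary relations
\begin{align*}
R_c&=\{(x,y,z)\in\bbZ_p^3: x+y=z+c\}\cup\{(\infty,\infty,\infty)\}\qquad(c=0,1),\\
J&=\{(x,y,t): (x=\infty\Leftrightarrow y=\infty)\text{ and }
(t=\infty\Rightarrow x=y)\}.
\end{align*}
For $p=2$, the relations $R_0,R_1$ are the two ternary relations in Willard's
examples, and his WNU operation preserves all of $\bbW_2$. The relation $J$ lets
the failure of one linear system switch on an equation in another.

All templates below have a finite domain and finitely many relations. Recall that
$\bbA$ \emph{pp-constructs} $\bbB$ iff there is a minion homomorphism
$\Pol(\bbA)\to\Pol(\bbB)$, that is, a map preserving arities and minors
\cite{bop}.

\begin{thm}\label{main}
Let $\bbA$ be a finite template.
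\begin{enumerate}
\item Suppose $\bbA$ pp-constructs no $\bbW_p$. Then there are $k,r$ and a finite
Mal'tsev algebra $\m M$ such that every instance of $\CSP(\bbA)$ which survives
$r$ rounds has a solution.
\item Suppose $\bbA$ pp-constructs some $\bbW_p$. Then for all $k\ge1$ and
$m\ge2$ there is a constant $c$ with the following property. For every $r\ge1$,
some unsatisfiable instance of $\CSP(\bbA)$ with at most $cr$ variables survives
$r$ rounds at width $k$, for every idempotent $\m M$, finite or not, having an
$m$-edge term.
\end{enumerate}
\end{thm}

Every constant occurs in case (1).

\begin{thm}\label{hier}
For each $r\ge1$ there is a finite template whose CSP is decided in $r$ rounds
with $k=4$ and $\m M=(\bbZ_2;x-y+z)$, but is not decided in $r-1$ rounds with any
$k$ and any Mal'tsev algebra $\m M$.
\end{thm}

Finally, the dividing line does not depend on the details of the algorithm. Let
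$\calQ$ be a finite set of finite templates with edge polymorphisms. Write
$C^\omega_{\infty\omega}(\calQ)$ for finite-variable infinitary logic with
counting, extended by quantifiers which ask whether a definable instance of
$\CSP(\bbB)$, $\bbB\in\calQ$, is satisfiable. The \emph{depth} of a formula is the
nesting depth of these new quantifiers. Formulas of depth $0$ already express all
of fixed-point logic with counting.

\begin{thm}\label{logic}
For a finite template $\bbA$, the problem $\CSP(\bbA)$ is definable by a sentence
of finite depth in $C^\omega_{\infty\omega}(\calQ)$, for some such $\calQ$, if and
only if $\bbA$ pp-constructs no $\bbW_p$.
\end{thm}

The two parts of Theorem~\ref{main} are proved in Sections~\ref{upper}
and~\ref{lower}. Theorem~\ref{hier} is proved in Section~\ref{disc}, and
Theorem~\ref{logic} in Section~\ref{sym}.

\section{Proof of Theorem~\ref{main}(1)}\label{upper}

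\subsection{High-level description for CSP experts}

Take a minimal family of algebras which does not pp-construct any $\bbW_p$ and
for which boundedly many rounds do not suffice. A binary term $g$ offers two ways
to make domains smaller. One can pass to the images of the maps $g(\cdot,a)$. If
the resulting instances are solvable, their solutions are endomorphisms of the
original instance which act like $g(b,\cdot)$, and one can retract along them.

In a minimal family one of these two moves must fail. This forces an algebra
$\m D$ with an affine part to contain a \emph{unit}, an element $a$ such that
$g(\cdot,a)$ is a permutation for a large monoid of terms $g$. Minimality further
shows that $a$ determines a two-element semilattice, and that the coordinates
which a term ignores on this semilattice can also be ignored on the affine part.
This gives a minion homomorphism to $\Pol(\bbW_p)$, with $a$ in the role of
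$\infty$.

\subsection{Additional remarks}

The templates needing zero rounds are those of bounded width, classified by Barto
and Kozik \cite{bk}; by \cite{abd} they are also the ones definable at depth $0$.
Dalmau and Opr\v{s}al \cite{do} conjectured that consistency followed by one
linear system over $\bbZ$ solves all tractable CSPs. Lichter and Pago \cite{lp}
disproved this with a template which is itself Mal'tsev, and so needs only one
round here.

The template $\bbW_2$ is pp-definable in the structure
$\mathbf Z_2{\leftarrow}2$ of Zhuk \cite{zhuk-singl}. Rydval and Spiess \cite{rs}
showed that the latter has no consistency reduction to a Boolean CSP with a WNU
polymorphism. This is the closest earlier result I know to
Theorem~\ref{main}(2). Tests over general minions are studied in \cite{bhz}, and
logics with CSP quantifiers in \cite{dh}.

The construction in Section~\ref{shrink} is Mar\'oti's \cite{mar}. It was used for
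semilattice block Mal'tsev algebras in \cite{bul-block,mmmp}, and induction over
retracts also appears in \cite{bul-DC,zhuk-univ}. What is needed beyond it is the
analysis of units. The proof does not use the Dichotomy Theorem.

\subsection{Chains}

A \emph{chain of length $r$} is a sequence $L_0\supseteq\dots\supseteq L_r$ of
consistent systems such that $L_i$ has a section through every member of
$L_{i+1}$. By induction, the systems computed by the algorithm contain those of
any chain. So an instance survives $r$ rounds iff it has a chain of length $r$.
A chain remains one if $k$ is decreased, or if $\m M\times\m M'$ is replaced by
$\m M$.

For $\rho\in F(X)$ and $\rho'\in F(X')$, define
$\rho\otimes\rho'\in F(X\times X')$ by substituting for each generator $x$ in
$\rho$ the image of $\rho'$ under $x'\mapsto(x,x')$. This operation commutes with
maps applied to the two factors. By idempotence, the two projections of
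$\rho\otimes\rho'$ are $\rho$ and $\rho'$.

\begin{clm}\label{chains}
Let $L_0\supseteq\dots\supseteq L_r$ be a chain for an instance $\I$.
\begin{enumerate}
\item If the domains are similar algebras and the constraints are subuniverses,
then the subuniverses generated by the lists also form a chain.
\item If the width is $k+1$ and $b\in L_r(\{x\})$, then $\I$ has a chain of width
$k$ and length $r$ in which all lists of $x$ are $\{b\}$.
\item Let the width be $ck$. Suppose each variable $y$ of an instance $\I'$ is
given a set $S_y$ of at most $c$ variables of $\I$ and a map $\phi_y$ from
$L_0(S_y)$ to the domain of $y$. For a set $Y$ of at most $k$ variables put
$S_Y=\bigcup_{y\in Y}S_y$ and $\phi_Y=(\phi_y)_{y\in Y}$. If the members of
$\phi_Y(L_0(S_Y))$ always satisfy the constraints inside $Y$, then $\I'$ has a
chain of width $k$ and length $r$.
\end{enumerate}
\end{clm}

\begin{proof}
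In each case consistency is immediate, and I describe the sections.

(1) If $f$ is a term and $\sigma^j$ is a section through $s_j$, then the images of
$\sigma^1_T\otimes\dots\otimes\sigma^n_T$ under $f$ form a section through
$f(s_1,\dots,s_n)$.

(2) Use the lists $\{t|_S: t\in L_i(S\cup\{x\}),\ t(x)=b\}$. A section $\sigma$
through $t$ gives the section $\sigma_{T\cup\{x\}}|_T$ through $t|_S$.

(3) Use the lists $\phi_Y(L_i(S_Y))$ and the images of sections under the maps
$\phi_Y$.
\end{proof}

\subsection{Families}

A \emph{family} is a finite set $\K$ of finite idempotent algebras in a common,
possibly infinite, signature. Terms are identified when they agree on all
members, and $\Clo(\K)$ is the resulting clone. An instance \emph{over} $\K$ has
domains $\m D_x\in\K$ and constraints $R\le\prod_{x\in S}\m D_x$.

Call $\K$ \emph{$\bbW$-free} if $\Clo(\K)$ has no minion homomorphism to any
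$\Pol(\bbW_p)$. It then has none to the clone of projections either. Call $\K$
\emph{tame} if for every $N$ there are $k,r$ and a finite Mal'tsev algebra $\m M$
such that every instance over $\K$ of arity at most $N$ which has a chain with
these parameters has a solution.

\begin{clm}\label{tame}
Every $\bbW$-free family is tame.
\end{clm}

This implies Theorem~\ref{main}(1). Indeed, let $\m D$ be the algebra of
idempotent polymorphisms of the core of $\bbA$. As $\bbA$ pp-constructs its core
with constants \cite{bop}, the family $\{\m D\}$ is $\bbW$-free. By
Claim~\ref{chains}(3), a retraction onto the core turns chains over $\bbA$ into
chains over $\{\m D\}$.

I will quote two facts. An idempotent algebra is \emph{affine} if it has an
abelian group structure such that $x-y+z$ is a term operation and every term
operation has the form $\sum r_ix_i$, where the \emph{coefficients} $r_i$ are
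group endomorphisms with sum $1$. \emph{Width terms} are WNU terms $v,w$ of
arities $3$ and $4$ with $v(y,x,x)=w(y,x,x,x)$. A \emph{blocker} is a pair of
subuniverses $\emptyset\ne B\subsetneq C$ such that every term $f$ has a
coordinate at which $f(C,\dots,C,B,C,\dots,C)\subseteq B$.

\begin{fact}[\cite{bk,barto,kkvw,fm,val}]\label{width}
If each member of a family has width terms, then every instance over it of arity
at most $N$ with a consistent system of width $\max(3,N)$ has a solution. A finite
idempotent algebra without width terms, whose clone has no minion homomorphism to
the projections, has a subalgebra with a nontrivial affine quotient.
\end{fact}

\begin{fact}[\cite{bimmvw,mmm}]\label{cube}
A finite idempotent algebra without an edge term has a blocker. If each member of
a family has an edge term, then the members have a common one.
\end{fact}

\subsection{Shrinking the lists}\label{shrink}

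The binary terms $g(y,z)$ of $\K$ form a finite monoid $\T$ under
$gh=g(h(y,z),z)$, with identity $y$. For $a$ in a member of $\K$, write $g_a$ for
the map $g(\cdot,a)$. Then $(gh)_a=g_ah_a$ and $g_a(a)=a$. Say that $g$
\emph{collapses} $\m D$ if $g(b,\cdot)$ is not injective on $D$ for some $b\in D$.

If $\eta:A\to A$ is any map with $\eta\eta=\eta$, the \emph{retract} of $\m A$ by
$\eta$ has universe $\eta(A)$ and one basic operation $\eta\circ f$ for each
$f\in\Clo(\K)$. For $\m D\in\K$, let $\K^-_{\m D}$ be the family, in this
signature, consisting of the members of $\K$ other than $\m D$, together with all
proper retracts and proper subalgebras of members of $\K$.

An \emph{endomorphism} of an instance is a tuple of maps $\pi_x:D_x\to D_x$ which
sends each constraint relation into itself. Call $g\in\T$ \emph{realizable} if for
every $N$ there are $k,r$ and a finite Mal'tsev algebra $\m M$ with the following
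property. Whenever an instance over $\K$ of arity at most $N$ has a chain with
these parameters and $b\in L_r(\{x\})$, it has an endomorphism with
$\pi_x=g(b,\cdot)$.

Suppose $gg=g$, and let $\calH$ be a set of terms $h(\bar x,z)$ satisfying
\begin{equation}\label{local}
h(y,\dots,y,z)=g(y,z),\qquad g(h(\bar x,z),z)=h(\bar x,z).
\end{equation}
Let $\K_\calH$ be the family of the algebras with universe $g_a(A)$ and operations
$h(\bar x,a)$, $h\in\calH$, where $\m A\in\K$ and $a\in A$. They are idempotent by
\eqref{local}.

\begin{clm}\label{loc}
If $\K_\calH$ is tame, then $g$ is realizable.
\end{clm}

\begin{proof}
Use the parameters for $\K_\calH$, with the width increased by one. Let an instance
$\I$, a chain, and $b\in L_r(\{x_0\})$ be given. Define $\I'$ to have a variable
$(x,a)$ with domain $g_a(D_x)$ for every variable $x$ of $\I$ and every $a\in D_x$.
For each constraint $R$ on a set $S$ and each $t\in R$, require the values of the
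variables $(x,t(x))$, $x\in S$, to form a tuple in $R$. Also require $(x_0,a)$ to
have the value $g(b,a)$ for each $a$.

Since $t\in R$, the operations $h(\bar x,t)$ preserve $R$. So $\I'$ is an instance
over $\K_\calH$. By Claim~\ref{chains}(2) we may assume that the lists of $x_0$ are
$\{b\}$. Since $g(u,t)\in R$ for all $u,t\in R$, Claim~\ref{chains}(3) applies with
$S_{(x,a)}=\{x\}$ and $\phi_{(x,a)}=g_a$. Hence $\I'$ has a solution. Let
$\pi_x(a)$ be its value at $(x,a)$.
\end{proof}

\begin{clm}\label{ret}
If $\K^-_{\m D}$ is tame and some realizable $g$ collapses $\m D$, then $\K$ is
tame.
\end{clm}

\begin{proof}
Let $k,r,\m M$ be parameters for $g$, and $k',r',\m M'$ parameters for
$\K^-_{\m D}$. Suppose $\I$ has a chain of width $\max(k,k')$ and length $r+r'$ for
$\m M\times\m M'$. We may assume that its lists are subuniverses. For every $x$
with $\m D_x=\m D$ and $L_r(\{x\})=D$, choose an endomorphism which is not
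injective at $x$. Let $\eta$ be an idempotent power of the composition of all of
these. Then $\eta_x\ne\id$ for each such $x$.

Replace $\m D_x$ by its retract by $\eta_x$ if $\eta_x\ne\id$, and by its subalgebra
$L_r(\{x\})$ otherwise. Restrict the constraints to the new domains. They are
preserved by the operations $\eta\circ f$, so we have an instance over
$\K^-_{\m D}$. The maps $\eta_x$ carry $L_r\supseteq\dots\supseteq L_{r+r'}$ to a
chain for it. It therefore has a solution, which also solves $\I$.
\end{proof}

\subsection{A minimal counter-example}

Suppose Claim~\ref{tame} is false. Consider pairs $(\K,q)$ in which $\K$ is
$\bbW$-free and not tame, and $q$ is a ternary term with $q(x,y,y)=x$; the first
projection is one such term. A member of $\K$ is of
\begin{itemize}
\item \emph{kind 1} if it has no width terms;
\item \emph{kind 2} if it has no edge term;
\item \emph{kind 3} if $q$ is not a Mal'tsev operation on it.
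\end{itemize}
It may be of several kinds. The \emph{weight} of $\m A$ is the pair $(|A|,n)$,
where $n$ is the number of blockers of $\m A$ plus the number of subuniverses of
$\m A^4$. A member is \emph{top of kind $j$} if it has the largest weight among the
members of kind $j$, and \emph{top} if this holds for some $j$. Let $\mu_j$ consist
of this largest weight followed by the number of members of kind $j$ attaining it
(all zeros if there are none). All tuples are ordered lexicographically. Choose
$(\K,q)$ with $(\mu_1,\mu_2,\mu_3)$ least.

Each kind is defined by the absence of terms satisfying certain non-nested
identities. So if a retract, a subalgebra or an expansion of $\m A$ is of kind $j$,
then so is $\m A$. Also, sending $f$ to the basic operation indexed by $f$ is a
minion homomorphism $\Clo(\K)\to\Clo(\K^-_{\m A})$, so $\K^-_{\m A}$ is $\bbW$-free.
Passing to $\K^-_{\m A}$ increases no $\mu_j$, and it decreases $\mu_j$ if $\m A$ is
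top of kind $j$. Hence
\begin{equation}\label{minus}
\K^-_{\m A}\text{ is tame for every top member }\m A.
\end{equation}

Let $Y$ be a submonoid of $\T$. An element $a$ of a member $\m A$ is a \emph{unit}
for $Y$ if $h_a$ is a permutation of $A$ for all $h\in Y$. Let $g^Y$ be the
idempotent power of a product of all the elements of $Y$. It lies in the minimal
ideal of $Y$, and $a$ is a unit for $Y$ iff $g^Y_a=\id$.

\begin{clm}\label{units}
Suppose some top member is collapsed by every element of the submonoid $Y$. Then
$g^Y$ is not realizable, and every top member contains a unit for $Y$.
\end{clm}

\begin{proof}
The first assertion follows from \eqref{minus} and Claim~\ref{ret}. Take $g=g^Y$
and $\calH=\{g(f(\bar x),z):f\in\Clo(\K)\}$. If a top member $\m A$ had no unit, then
$\K_\calH\subseteq\K^-_{\m A}$ would be tame, and $g$ would be realizable by
Claim~\ref{loc}.
\end{proof}

By Fact~\ref{width} there is a member of kind 1. Fix $\m D$ top of kind 1, and a
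nontrivial affine quotient $\m E$ of a subalgebra of $\m D$. Replacing $E$ by
$E/pE$ for a suitable prime $p$, we may assume that $E$ is a vector space over
$\bbZ_p$. A term $g\in\T$ which equals $y$ on $\m E$ collapses $\m D$, because for
$b$ in that subalgebra, $g(b,\cdot)$ maps the subalgebra into one congruence class.

There is also a member of kind 3. Otherwise take
$\m M=\prod_{\m A\in\K}(A;q)$. Evaluating a section through the empty assignment in
the algebras $(D_x;q)$ then gives a solution, so $\K$ is tame with $r=1$.

\begin{clm}\label{kind2}
There is a member of kind 2.
\end{clm}

\begin{proof}
If not, $\K$ has a common edge term $e$. Put $d(x,y,w)=e(y,w,x,\dots,x)$. Then
$d(x,y,y)=x$. On $\m E$ the edge identities force the coefficients of $e$ to be
$-1,1,1,0,\dots,0$, so there $d=x-y+w$.

For ternary terms $u,v$ satisfying $u(x,y,y)=x=v(x,y,y)$, put
\[
(u*v)(x,y,w)=u(v(x,y,w),v(y,y,w),w),\qquad \hat u(y,z)=u(y,y,z).
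\]
Then $u*v$ satisfies the same identity, and $\widehat{u*v}=\hat u\hat v$. Replacing
$d$ by $d*(d*\cdots)$, which is still $x-y+w$ on $\m E$, we may assume that
$h=\hat d$ satisfies $hh=h$. Note that $h=z$ on $\m E$.

Let $\m A$ be top of kind 3. If $h=z$ on $\m A$, then $d*q$ is Mal'tsev on $\m A$ and
on every member where $q$ is, so $(\K,d*q)$ contradicts minimality. Thus $h$ is not
$z$ on $\m A$, and since $hh=h$ there are $b\ne c$ in $A$ with $h(b,c)=b$.

Let $Y$ be the monoid of terms equal to $y$ on $\m E$. By Claim~\ref{units} it has
a unit $a\in A$. Let $g$ be the idempotent power of $h(z,y)\in Y$, and put
$h'(y,z)=g(z,y)$. Then
\[
h'=z\text{ on }\m E,\qquad h'(b,c)=b,\qquad h'(a,x)=x\quad(x\in A).
\]
The idempotent power $h''$ of $h'$ has the same three properties. Both $y$ and
$h''$ collapse $\m A$, so Claim~\ref{units} gives $a'\in A$ with $h''_{a'}=\id$.
Then $a=h''(a,a')=a'$. Now the term $d(z,h''(y,z),y)$ belongs to $Y$, but at $z=a$
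it is the constant map $x\mapsto d(a,x,x)=a$. This contradicts the choice of $a$.
\end{proof}

\subsection{The unit}

Let $(B,C)$ be a blocker of a member $\m A$, let $a\in C\setminus B$, and put
\[
Y(B,a)=\{g\in\T: g_a(B)\subseteq B\}.
\]
This is a submonoid. Each of its elements $g$ collapses $\m A$, because for
$b\in B$ the map $g(b,\cdot)$ sends $B\cup\{a\}$ into $B$. By the definition of a
blocker, every term $f$ has a \emph{leading} coordinate for $Y=Y(B,a)$, meaning a
coordinate $i$ such that $f(g_1,\dots,g_n)\in Y$ whenever $g_1,\dots,g_n\in\T$ and
$g_i\in Y$.

\begin{clm}\label{unique}
Let $Y$ be a monoid of this form.
\begin{enumerate}
\item Some binary term $s$ has both coordinates leading.
\item Let $a'$ be a unit for $Y$ in any member, and $c\ne a'$ an element of that
member. If the second coordinate of $u\in\T$ is leading, then $u_c$ is not a
permutation.
\item Each member contains at most one unit for $Y$.
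\end{enumerate}
\end{clm}

\begin{proof}
(1) Taking a minor sends leading coordinates to leading coordinates. If every term
had just one, we would have a minion homomorphism to the projections. So some term
has two, and $s$ is a minor of it.

(2) The subuniverse generated by $c$ and $a'$ is $\{g(c,a'):g\in\T\}$. As
$u(g,y)\in Y$ for all $g$, the map $u_c$ sends this set into its subset
$\{g(c,a'):g\in Y\}$. That subset omits $a'$, since for $g\in Y$ the permutation
$g_{a'}$ fixes $a'$.

(3) Apply (2) to $s\in Y$.
\end{proof}

Take a blocker in a top member of kind 2, and let $Y_0$ be a monoid obtained from
it as above. By Claim~\ref{units}, $\m D$ contains a unit for $Y_0$. From now on
$a$ denotes this unit. Let $C$ be a minimal subuniverse of $\m D$ properly
containing $\{a\}$, and let $B=C\setminus\{a\}$. For each $c\in B$, the elements $c$
and $a$ generate $C$.

The pair $(B,C)$ is a blocker. To see this, let $i$ be a leading coordinate of $f$
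for $Y_0$, and let $\bar x\in C^n$ with $x_i=c\in B$. Write $x_j=g_j(c,a)$ with
$g_i=y$. Then $f(\bar x)=g(c,a)$ for some $g\in Y_0$, so $f(\bar x)\ne a$.

From now on $Y=Y(B,a)$, and $s$ is the term given by Claim~\ref{unique} for $Y$.
If $g_a$ is a permutation of $D$, then it permutes $B$, so $g\in Y$. In particular
$Y_0\subseteq Y$. By Claim~\ref{units}, $\m D$ has a unit for $Y$. This is also a
unit for $Y_0$, so it is $a$. Thus
\begin{equation}\label{perm}
g\in Y\quad\text{iff}\quad g_a\text{ is a permutation of }D.
\end{equation}

Let $\K^+=\K_\calH$, where $\calH$ consists of \emph{all} terms satisfying
\eqref{local} for $g=g^Y$. Its members are expansions of retracts of members of
$\K$, so it is $\bbW$-free and inherits $q$. It is not tame, by
Claims~\ref{loc} and~\ref{units}. By Claim~\ref{unique}(3), each member of $\K$
gives rise to at most one member of $\K^+$ of the same size. That member is an
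expansion, so its weight is no larger. Hence no $\mu_j$ has increased, and by
minimality none has changed. There are two consequences.
\begin{itemize}
\item $\K^+$ is again a minimal counter-example, so Claim~\ref{units} applies to it.
\item The expansion $\m D^+\in\K^+$ of $\m D$ at $a$ is top of kind 1. It has the
same blockers as $\m D$, and its fourth power has the same subuniverses.
\end{itemize}
In particular $\m D^+$ preserves the preimage of the relation $x-y+w=u$ on $E$. So
its term operations also act on $E$, in the form $\sum r_ix_i$ with $\sum r_i=1$.

Let $f$ be a term of $\K$ and $U$ a set of its coordinates. Let $f_U$ be the
operation on $D$ obtained by putting $a$ in the coordinates outside $U$, and let
$\pi_{f,U}(x)=f_U(x,\dots,x)$. Call $U$ \emph{large} (for $f$) if $\pi_{f,U}$ is a
permutation of $D$. By \eqref{perm}, this is equivalent to
$\pi_{f,U}(B)\subseteq B$. Let $\supp(f)$ be the set of those $i$ for which $\{i\}$
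is large.

\begin{clm}\label{large}
If $U$ is large, then $\pi_{f,U}^{-1}\circ f_U$ is an operation of $\m D^+$, and
there is $i\in U$ such that every $U'$ with $i\in U'\subseteq U$ is large.
\end{clm}

\begin{proof}
Let $g=g^Y$, and let $w\in Y$ be obtained from $f$ by putting $y$ on $U$ and $z$
elsewhere. Since $g$ is an idempotent in the minimal ideal of $Y$, the set $gYg$
is a group with identity $g$. Let $v$ be the inverse of $gwg$ in this group. Put
$h(\bar x,z)=v(f(\bar u),z)$, where $u_j=g(x_j,z)$ for $j\in U$ and $u_j=z$
otherwise. As $vwg=g$ and $gv=v$, the term $h$ satisfies \eqref{local}. As
$g_a=\id$, we have $h(\bar x,a)=\pi_{f,U}^{-1}(f_U(\bar x))$.

Now $(B,C)$ is a blocker of $\m D^+$, and $\pi_{f,U}$ permutes $B$. So there is
$i\in U$ such that $f_U(\bar x)\in B$ whenever all $x_j\in C$ and $x_i\in B$. Since
$a\in C$, this $i$ is as required.
\end{proof}

\begin{clm}\label{semi}
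\leavevmode
\begin{enumerate}
\item If $g\in\T\setminus Y$, then $g_a(C)=\{a\}$.
\item A set is large for $f$ iff it meets $\supp(f)$.
\end{enumerate}
\end{clm}

\begin{proof}
(1) Suppose $g(c',a)\ne a$ for some $c'\in C$. For each $c\in B$ choose $u^c\in\T$
with $u^c(c,a)=c'$, and put $h^c=gu^c$. Then $h^c(c,a)\in B$, while $h^c_a$ is not
injective. By nesting $s$ we get a term $s'$ of arity $|B|$ whose value on a tuple
from $C$ lies in $B$ as soon as one argument does. In the term
\[
s'\bigl(h^c(x_c,z):c\in B\bigr)
\]
the set of all variables $x_c$ is large. No single $x_c$ is large, because the
corresponding map factors through $h^c_a$. This contradicts Claim~\ref{large}.

(2) A large set meets $\supp(f)$ by Claim~\ref{large}. Suppose that
$i\in U\cap\supp(f)$ but $U$ is not large. In $f_U$ put $x$ at $i$ and $x'$ on
$U\setminus\{i\}$, and then apply $\pi_{f,\{i\}}^{-1}$, which is a power of
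$\pi_{f,\{i\}}$. The result $x\circ x'$ has the form $t(x,x',a)$ for a term $t$.
Using (1),
\[
x\circ a=x,\qquad x\circ x=a\qquad(x\in C).
\]
For $x\circ(x\circ x')$ the set $\{x,x'\}$ is large and $\{x\}$ is not. So $\{x'\}$
is large, and $x'\mapsto a\circ x'$ is a permutation. It follows that for
$(x\circ x')\circ x''$ the set $\{x,x',x''\}$ is large. But neither $\{x,x'\}$ nor
$\{x,x''\}$ is, contrary to Claim~\ref{large}.
\end{proof}

\subsection{Finding $\bbW_p$}

Let $m$ be a term of $\K$ which acts as $x-y+w$ on $E$. Let $I$ be the set of
coefficients of $y$, on $E$, of those binary terms $u(y,z)$ of $\K^+$ which satisfy
$u_a(C)=\{a\}$ in $\m D^+$. The term $z$ has this property, and if $u$ and $u'$ have
it then so does $m(u,u',z)$. So $I$ is an additive subgroup of $\mathrm{End}(E)$.

\begin{clm}
$1\notin I$.
\end{clm}

\begin{proof}
Both $m(s,s,y)$ and $m(y,s,s)$ equal $y$ on $E$. One of them, call it $g$, has $s$ in
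a leading coordinate of $m$. Then the second coordinate of $g$ is leading, so by
Claim~\ref{unique}(2), $g_c$ is not a permutation of $D$ for any $c\ne a$. Regard $g$
as a term of $\K^+$; its action on $D$ is unchanged.

Suppose $u$ equals $y$ on $E$ and $u_a(C)=\{a\}$. Then $(ug)_c$ is a permutation for
no $c\in D$. But all powers of $ug$ equal $y$ on $E$, so they collapse $\m D^+$. This
contradicts Claim~\ref{units} for $\K^+$.
\end{proof}

Choose a $\bbZ_p$-linear map $\lambda:\mathrm{End}(E)\to\bbZ_p$ with $\lambda(1)=1$
and $\lambda(I)=0$. If $U$ is large for $f$, let $r^{f,U}_i$ ($i\in U$) be the
coefficients of $\pi_{f,U}^{-1}\circ f_U$ on $E$. For $i\in U\setminus\supp(f)$ we
have $r_i^{f,U}\in I$: put $y$ at $i$ and $z$ on $U\setminus\{i\}$, and apply
Claim~\ref{semi}(1) to $\pi_{f,\{i\}}$.

For an $n$-ary term $f$, define an operation $\xi(f)$ on $\bbZ_p\cup\{\infty\}$ by
\[
\xi(f)(w_1,\dots,w_n)=
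\begin{cases}
\sum_{i\in U}\lambda(r_i^{f,U})\,w_i&\text{if $U=\{i:w_i\ne\infty\}$ is large,}\\
\infty&\text{otherwise.}
\end{cases}
\]
The map $\xi$ preserves minors. Indeed, let
$f'(\bar x)=f(x_{\alpha(1)},\dots,x_{\alpha(n)})$ and $U=\alpha^{-1}(U')$. Then
$\pi_{f',U'}=\pi_{f,U}$, and in the large case $r_j^{f',U'}$ is the sum of the
$r_i^{f,U}$ with $\alpha(i)=j$.

Each $\xi(f)$ preserves $\bbZ_p$ and $\{\infty\}$, since the full set is large and the
empty set is not. It preserves $R_0$ and $R_1$, since the three coordinates have the
same $U$ and the weights sum to $1$. Finally, let $(x_i,y_i,t_i)\in J$ for all $i$.
Then $\bar x$ and $\bar y$ have the same $U$. If $\xi(f)(\bar t)=\infty$, then by
Claim~\ref{semi}(2) we have $t_i=\infty$, and so $x_i=y_i$, for all $i\in\supp(f)$.
The weights vanish outside $\supp(f)$, so $\xi(f)(\bar x)=\xi(f)(\bar y)$.

Thus $\xi$ is a minion homomorphism $\Clo(\K)\to\Pol(\bbW_p)$. This contradiction
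proves Claim~\ref{tame} and Theorem~\ref{main}(1).\qed

\section{Proof of Theorem~\ref{main}(2)}\label{lower}

The instances alternate linear systems, which consistency cannot evaluate, with
trees of Horn clauses, which the tests cannot evaluate. Fix $p$, $k$ and $m$, and let
$\m M$ have an $m$-edge term $e$.

\subsection{The gadgets}

For a linear equation $\varepsilon$ over $\bbZ_p$, let $\Eq(\varepsilon;t,o)$ be the
following relation. Either $o$ and all variables of $\varepsilon$ are $\infty$; or
they all lie in $\bbZ_p$, and $\varepsilon$ holds in case the \emph{switch} $t$ is
$\infty$.

This is pp-definable in $\bbW_p$. The atoms $R_0(n,n,n)$ and $R_0(o,n,o)$ make $n$
equal to $0$ if $o\in\bbZ_p$ and to $\infty$ otherwise. Starting from $n$, use $R_0$
and $R_1$ to compute the difference $u$ of the two sides of $\varepsilon$, and impose
$J(u,n,t)$. Every atom of this definition contains an auxiliary (quantified)
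variable.

For $j\ge2$, let $\Horn(t_1,\dots,t_j;o)$ say that $o=\infty$ if all $t_i=\infty$.
This is also pp-definable: take the $j$ equations
$x_1=0$, $x_2=x_1$, \dots, $x_{j-1}=1$ in auxiliary variables, and give the $i$th one
the switch $t_i$. Below, $\Eq$ and $\Horn$ stand for copies of these definitions, each
with its own auxiliary variables.

\subsection{The trees}

Let $\Theta_n$ be the complete $m$-ary tree of depth $n$. A \emph{world} is a nonempty
set $Z$ of leaves. A node is \emph{false} in $Z$ if a member of $Z$ lies at or below it.
For a set $\Lambda$ of nodes, the \emph{$\Lambda$-view} of $Z$ records which nodes of
$\Lambda$, and which of their children, are false. The next claim is in the spirit of
the designs of Buss and Pitassi \cite{bp}.

\begin{clm}\label{tree}
There is $\tau\in F(\text{worlds of }\Theta_n)$ such that, for every set $\Lambda$ of at
most $n$ nodes, the $\Lambda$-view of $\tau$ lies in the subalgebra generated by the
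$\Lambda$-views of worlds disjoint from $\Lambda$.
\end{clm}

\begin{proof}
For $n=0$ take the unique world. Suppose $\tau^1,\dots,\tau^m$ work for the subtrees
below the root of $\Theta_{n+1}$. For $0\le i\le m$ let $\rho_i$ be the image of
$\tau^1\otimes\dots\otimes\tau^m$ under
\[
(Z^1,\dots,Z^m)\longmapsto\bigcup\{Z^j: i\in N_j\}.
\]
This union is nonempty since the $N_j$ cover $\{0,\dots,m\}$. Put
$\tau=e(\rho_0,\dots,\rho_m)$, and let $|\Lambda|\le n+1$.

Suppose $\Lambda$ lies in the $j$th subtree. The view of $\rho_i$ is that of $\tau^j$ for
$i\in N_j$, and is the view with no false node for $i\notin N_j$. By the $j$th edge
identity, the view of $\tau$ is the latter. It is the view of any world in another
subtree.

Otherwise each subtree contains at most $n$ nodes of $\Lambda$. The false children of the
root are the same in all the worlds making up $\rho_i$. So the view of $\rho_i$ is an
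image of the product of the views of the $\tau^j$. By induction it lies in the required
subalgebra, and hence so does the view of $\tau$.
\end{proof}

\subsection{The instance $\I_r$}

Let $\Omega=\{1,\dots,2k+1\}$, viewed as a complete graph. For a vector $x$ indexed by
its edges, put $\partial_vx=\sum_{u>v}x_{vu}-\sum_{u<v}x_{uv}$. Let $\delta_1=1$, and
$\delta_v=0$ for $v\ne1$. The equations $\partial_vx=\delta_v$ have no common solution
over $\bbZ_p$, but they have one if any single equation is omitted.

The instance $\I_r$ has layers $i=0,\dots,r$. Layer $i$ consists of:
\begin{itemize}
\item a switch $t_{i,v}$ for each $v\in\Omega$;
\item for each $u\in\Omega$ and each leaf $\ell$ of $\Theta_k$, a \emph{gate}
$G_{i,u,\ell}$, made of an output $o_{i,u,\ell}$, its own vector $x$ of edge variables,
and the gadgets $\Eq(\partial_vx=\delta_v;t_{i,v},o_{i,u,\ell})$ for $v\in\Omega$;
\item if $i\ge1$, for each $v\in\Omega$ a copy $\Theta_{i,v}$ of $\Theta_k$ with root
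$t_{i,v}$ and leaves $o_{i-1,v,\ell}$, carrying the gadget
$\Horn(\text{children of }w;w)$ at each internal node $w$.
\end{itemize}
The switches of layer $0$ are required to be $\infty$, and the outputs of layer $r$ to lie
in $\bbZ_p$. The value $\infty$ propagates through all the layers, so $\I_r$ has no
solution. It has $O(r+1)$ variables and constraints, and does not depend on $\m M$.

\subsection{The lists}

Call the $\Eq$ gadgets with switch $t_{i,v}$ in the gates of layer $i$ the
\emph{$(i,v)$-gadgets}. An \emph{$(i,v)$-near solution} is an assignment satisfying all
constraints outside them. One exists: use $\infty$ up to and including the switches of
layer $i$, and $0$ for all later outputs and tree nodes.

A variable \emph{touches} $(i,v)$ if it is an edge variable or auxiliary variable of an
$(i,v)$-gadget, a variable of $\Theta_{i,v}$, or a variable other than a switch in some
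$G_{i-1,v,\ell}$. For fixed $i$, a variable touches at most two pairs $(i,v)$. So for
$|S|\le k$ some $(i,v)$ is untouched by $S$. Let $L_i(S)$ be the set of restrictions to $S$
of $(i,v)$-near solutions.

This does not depend on $v$. Suppose $(i,v')$ is also untouched. In each gate of layer $i$
with output in $\bbZ_p$, change the variable of the edge $vv'$ so that
$\partial_vx=\delta_v$. Then choose the auxiliary variables of all $(i,v)$-gadgets so as to
satisfy them. This turns an $(i,v)$-near solution into an $(i,v')$-near solution without
affecting $S$. It follows that $L_i(T)|_S=L_i(S)$. No constraint of an $(i,v)$-gadget lies
inside $S$, so $L_i$ is consistent.

\begin{clm}\label{layers}
$L_0\supseteq\dots\supseteq L_r$ is a chain.
\end{clm}

\begin{proof}
Let $s\in L_{i+1}(S)$ be the restriction of an $(i+1,v)$-near solution $h$, where $S$ does
not touch $(i+1,v)$. Then $h$ is $\infty$ on all nodes of $\Theta=\Theta_{i+1,v}$. We may
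assume that the auxiliary variables of the $(i+1,v)$-gadgets are chosen so that these
gadgets would be satisfied if their switch were $0$.

For a world $Z$, obtain $h_Z$ from $h$ by changing it only on $\Theta$. Give the false nodes
the value $0$, and satisfy each $\Horn$ gadget by auxiliary values which depend only on the
values of its node and that node's children. Then $h_Z|_S=s$. The root is false, so $h_Z$
satisfies every constraint outside the gates $G_{i,v,\ell}$ with $\ell\in Z$.

For $T\supseteq S$, let $\sigma_T$ be the image under $Z\mapsto h_Z|_T$ of the element $\tau$
from Claim~\ref{tree}. These elements are compatible with restriction. Let $\Lambda$ consist
of the nodes of $\Theta$ in $T$, the nodes whose $\Horn$ gadget has an auxiliary variable in
$T$, and the leaves whose gate has an edge variable or auxiliary variable in $T$. Then
$|\Lambda|\le k$, and $h_Z|_T$ depends only on the $\Lambda$-view of $Z$. So $\sigma_T$ is
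generated by the $h_Z|_T$ with $Z\cap\Lambda=\emptyset$.

Fix such a $Z$, and choose $(i,v')$ untouched by $T$. In each gate $G_{i,v,\ell}$ with
$\ell\in Z$, change the edge variables and auxiliary variables so as to satisfy all gadgets
but the one for $v'$. This gives an $(i,v')$-near solution and does not affect $T$. Hence
$h_Z|_T\in L_i(T)$, and $\sigma$ is a section of $L_i$ through $s$. The case $T=S$ shows that
$s\in L_i(S)$.
\end{proof}

\subsection{The translation}\label{transl}

Suppose $\bbA$ pp-constructs $\bbW_p$, so that $\bbW_p$ is homomorphically equivalent to a
pp-power of $\bbA$. Replace each variable of $\I_r$ by a tuple of variables, and each
constraint by its pp-definition. The resulting instance is unsatisfiable and has size
$O(r+1)$. Each new variable can be given a value as a function of at most three old ones, by
fixing a homomorphism from $\bbW_p$ to the pp-power and witnesses for the quantified
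variables. So Claim~\ref{chains}(3) gives a chain of length $r$ and any prescribed width,
provided $\I_r$ was built for three times that width.

If equality atoms occur, contract them, keeping one variable from each class. Consistency at
width at least $3$ propagates equalities along paths. Hence, if the width is also at least
twice the largest arity of $\bbA$, the lists of the remaining variables satisfy the contracted
constraints and still form a chain. This proves Theorem~\ref{main}(2).\qed

\section{Discussion}\label{disc}

For templates with a WNU polymorphism, the linear bound is the right one. Zhuk's algorithm
\cite[Theorem~1.1]{zhuk-univ} deletes a value when fixing it causes arc consistency, or a fixed
level of the affine relaxation modulo a prime $p\le|A|$, to fail. With $k$ large and
$\m M=\prod_{p\le|A|}(\bbZ_p;x-y+z)$, one of our rounds makes all the deletions currently
available to it. An instance with $n$ variables has only $|A|n$ values to delete. So for such
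templates the number of rounds needed is either $O(1)$ or $\Theta(n)$.

The linear bound comes from feeding the outputs of gates back into switches of the same sort.
Forbidding this gives the intermediate examples.

\begin{proof}[Proof of Theorem~\ref{hier}]
Let $\bbW^{(r)}$ have as domain $r+1$ disjoint copies of $\bbZ_2\cup\{\infty\}$, called sorts
$0,\dots,r$. Every sort carries the two unary relations and the relation $\Horn(t_1,t_2;o)$.
Each sort $i\ge1$ also carries $R_0$ and $R_1$, and $J(x,y,t)$ with $x,y$ of sort $i$ and $t$ of
sort $i-1$.

Take $p=m=2$ and treat $\Horn$ as a single constraint. Then $\I_{r-1}$ is an instance of
$\CSP(\bbW^{(r)})$, with the gates of layer $i$ in sort $i+1$. Claim~\ref{layers} holds with the
same proof, so $r-1$ rounds never suffice.

Now suppose an instance survives $r$ rounds with the stated $k$ and $\m M$. We may assume that
each variable has a unique sort. Link two variables if they occur together in an $R_c$
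constraint, or in the first two places of a $J$ constraint, and consider the connected
components. Define the \emph{forced} variables sort by sort. A component of sort $i$ is
\emph{dead} if its $R_c$ equations, together with the equations $x=y$ of its $J$ constraints
whose switch is forced, have no solution over $\bbZ_2$. The forced variables of sort $i$ form the
least union of components which contains the dead components and the variables constrained to be
$\infty$, and is closed under the $\Horn$ constraints.

I claim that forced variables of sort $i$ have list $\{\infty\}$ in $L_i$. Consistency takes care
of everything except the dead components. Let $x$ lie in one, and suppose $L_{i-1}$ has a section
through $x\mapsto b$ with $b\in\bbZ_2$. By consistency, the listed extensions of $x\mapsto b$ take
values in $\bbZ_2$ on the component. By induction they are $\infty$ on the forced switches.
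Evaluating the section in $\bbZ_2$ then solves the equations of the component, a contradiction.

So no forced variable is constrained to lie in $\bbZ_2$. Give the forced variables the value
$\infty$, and solve the equations of each remaining component. This is a solution.
\end{proof}

The binary relation ``not both $\infty$'' in Willard's second example is pp-definable from
$\Horn$ and $\bbZ_2$. So the template consisting of it and $R_0,R_1$ is pp-constructible from
$\bbW^{(1)}$, and falls under case (1) of Theorem~\ref{main}. It is the addition of $J$, which his
polymorphism also preserves, that rules out a bounded number of rounds. I have not proved that
$\m M$ can always be taken to be affine in case (1).

One might hope to evade Theorem~\ref{main}(2) by a cleverer deletion rule, or by stronger
processing between the calls to the solver. The next section shows that this cannot give a
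bounded number of stages, as long as the processing is definable in counting logic. Neither lower
bound restricts algorithms which break the symmetry of the instance by arbitrary choices.

\section{A more symmetric example}\label{sym}

To be precise about Theorem~\ref{logic}: the quantifier for $\bbB$ takes one formula for each
relation symbol of $\bbB$. These formulas define, with parameters, an instance of $\CSP(\bbB)$
whose variables are the $d$-tuples of the input structure for some $d$. The quantifier asserts that
this instance is satisfiable.

The ``if'' direction follows from Theorem~\ref{main}(1). Represent a system by one formula for
each tuple of values. Steps (1) and (3) are fixed-point computations, so they add nothing to the
depth. Step (2) uses the quantifier for a single Mal'tsev template. Its domain is $F(A^k)$, and its
relations are the subalgebras $F(X)$ for $X\subseteq A^k$ and the graphs of the endomorphisms
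induced by self-maps of $\{1,\dots,k\}$. So surviving $r$ rounds is expressible at depth $r$.

For the converse it suffices to treat $\bbA=\bbW_p$. Indeed, the translation in
Section~\ref{transl} is given by an interpretation in finite-variable infinitary logic (compare
\cite{abd}), and substituting such an interpretation into a sentence does not increase its depth.
The construction below combines that of Cai, F\"urer and Immerman \cite{cfi} with averaging over a
second prime. Such averaging is used in \cite{gp}, and with cyclic terms in \cite{rs}.

\subsection{The game}

Fix $\calQ$ and a bound on the number of variables, and let $k$ be twice this bound. After adding
dummy variables, all templates in $\calQ$ have $m$-edge polymorphisms for the same $m$. Let $\m M$ be
the product of the corresponding algebras $(B;e)$. By the cyclic term theorem \cite{bk-cyc}, $\m M$
has a term of some prime arity $\ell$ which is invariant under cyclic shifts of its arguments.

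A \emph{strategy} between structures $X,X'$ is a nonempty set $P$ of partial isomorphisms of size at
most $k$, closed under restriction, such that for each $f\in P$ of size less than $k$ there is a
bijection $\beta:X\to X'$ with $f\cup\{x\mapsto\beta(x)\}\in P$ for all $x$. Sorting its members by
their domains makes $P$ a system, so we can speak of sections. From now on, every assertion about
sections is also meant for the inverse maps. A \emph{game chain} of length $r$ is a sequence of
strategies $P_0\supseteq\dots\supseteq P_r$ such that $P_i$ has a section through each member of
$P_{i+1}$.

\begin{clm}\label{game}
The members of $P_i$ preserve all formulas of depth at most $i$ with at most $k/2$ variables.
\end{clm}

\begin{proof}
Induct on formulas. The bijections handle the counting quantifiers, as in \cite{hella}. Consider a
quantifier for $\bbB$ applied to formulas of depth less than $i$. Let $f\in P_i$ have the parameters as
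its domain, let $\sigma$ be a section of $P_{i-1}$ through $f$, and let $h$ solve the instance defined
in $X'$. For a $d$-tuple $\bar x$ of $X$, let $T$ consist of the parameters and the entries of
$\bar x$. Assign to $\bar x$ the value of $\sigma_T$ in $(B;e)$ under $t\mapsto h(t(\bar x))$.

A constraint of the instance defined in $X$ involves at most $k$ elements, parameters included. By
induction, each extension of $f$ to these elements in $P_{i-1}$ carries it to a constraint satisfied by
$h$. As $e$ is a polymorphism, our assignment satisfies it. The other direction is symmetric.
\end{proof}

\subsection{Frames}

A \emph{circuit} is an instance of $\CSP(\bbW_p)$ which does not use the unary relation $\bbZ_p$ and has a
distinguished output $o$. Its \emph{value} is $1$ if all solutions have $o=\infty$, and $0$ otherwise.
Partial isomorphisms between circuits must respect the outputs. I will construct, for each $r$, circuits
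$X_0,X_1$ of values $0,1$ with a game chain of length $r$. Adding the constraint $o\in\bbZ_p$ to both gives
a satisfiable and an unsatisfiable instance. By Claim~\ref{game}, this will prove Theorem~\ref{logic}.

A \emph{frame} is a circuit $Y$ with a set of input variables, a group $\Gamma$ of automorphisms fixing the
output and permuting the inputs, and two $\{0,1\}$-colourings $u_0,u_1$ of the inputs. Given $X_0$ and
$X_1$, form $Y_b$ by attaching at each input $a$ a copy of $X_{u_b(a)}$ whose output is identified with $a$.

Say that $\gamma\in\Gamma$ \emph{matches} at $a$ if $u_0(a)=u_1(\gamma a)$. Given a strategy $P$ between
$X_0$ and $X_1$, a \emph{$\gamma$-map} is a partial map from $Y_0$ to $Y_1$, of size at most $k$, which
agrees with $\gamma$ on $Y$ and sends the copy at each input $a$ into the copy at $\gamma a$. It must do so
by the identity if $\gamma$ matches at $a$, and by a member of $P$ or its inverse otherwise.

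The set $P^Y$ of all $\gamma$-maps, for $\gamma\in\Gamma$, is a strategy: keep $\gamma$ fixed and choose the
bijection copy by copy. Sections can also be built copy by copy, by keeping $\gamma$ fixed and taking the
$\otimes$-product of sections on the copies where $\gamma$ does not match. So a game chain $(P_i)$ for
$X_0,X_1$ gives a game chain $(P_i^Y)$ for $Y_0,Y_1$.

\subsection{The first frame}

This frame has inputs $a_{j,c}$ for $0\le j\le m$ and $c\in\bbZ_\ell$. Let $\Gamma$ be the group of vectors
in $\bbZ_\ell^{m+1}$ with sum $0$. There is a gadget $\Horn(a_{0,c_0},\dots,a_{m,c_m};o)$ for each
$\bar c\in\Gamma$, and $\gamma$ acts by $a_{j,c}\mapsto a_{j,c+\gamma_j}$. Let
$\epsilon_0,\dots,\epsilon_m$ be the unit vectors. Put $u_1(a_{j,c})=1$ iff $c=0$, and $u_0(a_{j,c})=1$ iff
$c$ is the $j$th entry of $\epsilon_0$. Then $Y_b$ has value $b$.

An \emph{$n$-section} is a section through the empty map which is defined only on sets of size at most $n$.
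Every strategy has a $0$-section.

\begin{clm}\label{first}
If $P$ has an $n$-section and $n<k$, then $P^Y$ has an $(n+1)$-section.
\end{clm}

\begin{proof}
Applying the cyclic term to the generators $0,1,\dots,\ell-1$ gives an element $\kappa\in F(\bbZ_\ell)$ which
is invariant under translations. Let $\rho_0$ and $\rho_2$ be its images under
\[
c\mapsto\epsilon_1+c(\epsilon_2-\epsilon_0)\qquad\text{and}\qquad
c\mapsto\epsilon_2+c(\epsilon_2-\epsilon_0),
\]
and let $\rho_j=\epsilon_j$ for the other $j$. All the vectors involved have sum $1$. Every coordinate
projection of $e(\rho_0,\dots,\rho_m)$ is the generator $0$. For coordinates $0$ and $2$ this is the edge
identity for $N_2$, together with the invariance of $\kappa$. For any other coordinate $j$ it is the identity
for $N_j$.

Translating by $-\epsilon_0$ gives $\tau\in F(\Gamma)$ with the following property. For each input $a$, the
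image of $\tau$ under $\gamma\mapsto\gamma a$ is a single generator $a^*$, and $u_0(a)=u_1(a^*)$.

Let $|T|\le n+1$. If $T$ has at most $n$ elements in each copy, let $\sigma^\gamma_T$ be the copy-by-copy
product of $n$-sections for $\gamma$, and obtain $\sigma_T$ from $\tau$ by substituting $\sigma^\gamma_T$ for
each $\gamma$. Otherwise $T$ lies in the copy at one input $a$, and we let $\sigma_T$ be the identity map into
the copy at $a^*$. The two cases are compatible. Indeed, for a proper subset $T'$ of such a $T$, the element
$\sigma^\gamma_{T'}$ depends only on $\gamma a$, so $\sigma_{T'}$ is also the identity map into the copy at
$a^*$. For the inverse maps, use the image of $\tau$ under $\gamma\mapsto-\gamma$.
\end{proof}

\subsection{The second frame}

Use $\Omega$, $\partial$ and $\delta$ from Section~\ref{lower}. This frame has inputs $a_{v,c}$ and variables
$x_{\alpha,c}$, where $v\in\Omega$, $\alpha$ is an edge, and $c\in\bbZ_p$. The equations
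$x_{\alpha,c+1}=x_{\alpha,c}+1$ are imposed by $\Eq$ gadgets with output $o$, each with its own switch set to
$\infty$. For each $v$ and each vector $\bar c$ indexed by the edges at $v$, there is a gadget
\[
\Eq\bigl(\partial_v(x_{\alpha,c_\alpha})_\alpha=0;\ a_{v,\partial_v\bar c},\ o\bigr).
\]
The group $\Gamma$ consists of all vectors over $\bbZ_p$ indexed by the edges. It acts by
$x_{\alpha,c}\mapsto x_{\alpha,c+\gamma_\alpha}$ and $a_{v,c}\mapsto a_{v,c+\partial_v\gamma}$. Put
$u_b(a_{v,c})=1$ iff $c=b\delta_v$. The equations which must be switched on in $Y_b$ amount to
$\partial_v(x_{\alpha,0})_\alpha=-b\delta_v$ for $v\in\Omega$, so $Y_b$ has value $b$. If
$\partial_v\gamma=\delta_v$, then $\gamma$ matches at all the inputs $a_{v,c}$.

Each element other than $o$ belongs to a vertex or to an edge of $\Omega$ in the evident way; the copies at the
inputs $a_{v,c}$ belong to $v$. Say that it \emph{touches} that vertex, or the two ends of that edge. Let $P^*$
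consist of the $\gamma$-maps $f$ for which some vertex $v$ is untouched by the domain of $f$, and
$\partial_u\gamma=\delta_u$ for all $u\ne v$. Such maps use only identities on the copies, so $P^*$ is defined
without reference to any $P$.

\begin{clm}\label{second}
$P^*$ is a strategy. If $P$ has a $k$-section, then $P^*\subseteq P^Y$, and $P^Y$ has a section through each member
of $P^*$.
\end{clm}

\begin{proof}
By changing $\gamma$ on the edge $vv'$, we can move the exceptional vertex $v$ to any other untouched vertex $v'$
without changing $f$. Let $f$ have size less than $k$, and consider the elements belonging to one vertex or edge.
As $|\Omega|=2k+1$, we can move $v$ so that they do not touch it either. Define $\beta$ on these elements by the
resulting $\gamma$. Doing this for each vertex and edge, and fixing $o$, gives the required bijection.

For the second assertion, keep $\gamma$ fixed. The copies where it does not match are disjoint from the domain of
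$f$, so we can take the product of $k$-sections on them.
\end{proof}

To finish, start with the one-variable circuits having no constraint and the constraint $o=\infty$, respectively.
The second frame turns them into circuits of values $0$ and $1$ with a game chain of length $0$. Given such circuits
with a game chain of length $r$, apply the first frame $k$ times. The chain persists, and by Claim~\ref{first} its
last strategy now has a $k$-section. Then apply the second frame. By Claim~\ref{second}, appending $P^*$ gives a game
chain of length $r+1$. This proves Theorem~\ref{logic}.\qed

\begin{thebibliography}{99}

\bibitem{abd} A.~Atserias, A.~Bulatov and A.~Dawar, Affine systems of equations and counting infinitary logic,
\emph{Theoret. Comput. Sci.} 410 (2009).

\bibitem{barto} L.~Barto, The collapse of the bounded width hierarchy, \emph{J. Logic Comput.} 26 (2016).

\bibitem{bhz} L.~Barto, M.~Hadek and D.~Zhuk, Toward a uniform algorithm and uniform reduction for constraint
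problems, arXiv:2604.06335.

\bibitem{bk-cyc} L.~Barto and M.~Kozik, Absorbing subalgebras, cyclic terms, and the constraint satisfaction
problem, \emph{Log. Methods Comput. Sci.} 8 (2012).

\bibitem{bk} L.~Barto and M.~Kozik, Constraint satisfaction problems solvable by local consistency methods,
\emph{J. ACM} 61 (2014).

\bibitem{bop} L.~Barto, J.~Opr\v{s}al and M.~Pinsker, The wonderland of reflections, \emph{Israel J. Math.} 223
(2018).

\bibitem{bimmvw} J.~Berman, P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote and R.~Willard, Varieties with few
subalgebras of powers, \emph{Trans. Amer. Math. Soc.} 362 (2010).

\bibitem{bul-block} A.~Bulatov, Constraint satisfaction problems over semilattice block Mal'tsev algebras,
LICS 2017.

\bibitem{bul-DC} A.~Bulatov, A dichotomy theorem for nonuniform CSPs, FOCS 2017.

\bibitem{bd} A.~Bulatov and V.~Dalmau, A simple algorithm for Mal'tsev constraints, \emph{SIAM J. Comput.} 36
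(2006).

\bibitem{bp} S.~Buss and T.~Pitassi, Good degree bounds on Nullstellensatz refutations of the induction principle,
\emph{J. Comput. System Sci.} 57 (1998).

\bibitem{cfi} J.-Y.~Cai, M.~F\"urer and N.~Immerman, An optimal lower bound on the number of variables for graph
identification, \emph{Combinatorica} 12 (1992).

\bibitem{do} V.~Dalmau and J.~Opr\v{s}al, Local consistency as a reduction between constraint satisfaction
problems, LICS 2024.

\bibitem{dh} A.~Dawar and L.~Hella, Quantifiers closed under partial polymorphisms, arXiv:2308.03695.

\bibitem{fkr} T.~Feder, J.~Kinne and A.~Rafiey, Dichotomy for digraph homomorphism problems, arXiv:1701.02409.

\bibitem{fm} R.~Freese and R.~McKenzie, Maltsev families of varieties closed under join or Maltsev product,
\emph{Algebra Universalis} 77 (2017).

\bibitem{gp} E.~Gr\"adel and W.~Pakusa, Rank logic is dead, long live rank logic!, \emph{J. Symb. Log.} 84 (2019).

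\bibitem{hella} L.~Hella, Logical hierarchies in PTIME, \emph{Inform. and Comput.} 129 (1996).

\bibitem{kkvw} M.~Kozik, A.~Krokhin, M.~Valeriote and R.~Willard, Characterizations of several Maltsev conditions,
\emph{Algebra Universalis} 73 (2015).

\bibitem{lp} M.~Lichter and B.~Pago, Limitations of affine integer relaxations for solving constraint satisfaction
problems, ICALP 2025.

\bibitem{mmm} P.~Markovi\'c, M.~Mar\'oti and R.~McKenzie, Finitely related clones and algebras with cube terms,
\emph{Order} 29 (2012).

\bibitem{mmmp} P.~Markovi\'c, M.~Mar\'oti, R.~McKenzie and A.~Proki\'c, SMB algebras II: On the constraint
satisfaction problem over semilattices of Mal'cev blocks, arXiv:2604.05161.

\bibitem{mar} M.~Mar\'oti, Tree on top of Maltsev, manuscript.

\bibitem{oc} A.~\'O~Conghaile, Cohomology in constraint satisfaction and structure isomorphism, MFCS 2022.

\bibitem{rs} J.~Rydval and C.~Spiess, Sampling as a reduction between constraint satisfaction problems,
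arXiv:2612.39370.

\bibitem{val} M.~Valeriote, A subalgebra intersection property for congruence distributive varieties,
\emph{Canad. J. Math.} 61 (2009).

\bibitem{wil} R.~Willard, Refuting Feder, Kinne and Rafiey, arXiv preprint, July 2017.

\bibitem{zhuk-DC} D.~Zhuk, A proof of the CSP dichotomy conjecture, \emph{J. ACM} 67 (2020).

\bibitem{zhuk-singl} D.~Zhuk, Singleton algorithms for the constraint satisfaction problem, arXiv:2509.18434.

\bibitem{zhuk-univ} D.~Zhuk, Universal algorithms for the constraint satisfaction problem, arXiv:2612.39321.

\end{thebibliography}

\end{document}
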